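# Robust unsupervised learning of lexicographic preference trees of bounded arity in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A sales history can be modelled as a sample from a distribution that decreases along an unknown lexicographic preference tree (LP-tree). Fargier et al. (2022) study this model under the ranking loss, which is small as soon as the first few levels of the tree are right. We show that the whole distribution can be learnt, together with a tree that explains it, even when the model is only approximately true. Fix bounds on the domain sizes and on the number of attributes per node. From $O(n\ln n/\varepsilon^3)$ draws of an arbitrary distribution over $n$ attributes, a polynomial-time algorithm computes an LP-tree and a distribution that is non-increasing along it. With high probability, the $\ell_1$ error is at most $\varepsilon$ plus a constant times the error of the best such model, whatever its number of leaves. The constant and the degree of the polynomial depend on the two bounds. For $2^{-n/4}\le\varepsilon\le1/128$ the sample size is optimal up to a constant factor, even when the model is exact and only an order is requested.

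## 1 Introduction

An online configurator has to guide its users through an exponentially large set of alternatives. Often its only information about their preferences is the list of items sold so far. Fargier et al. (2018) model this list as a sample in which better alternatives are at least as likely as worse ones, and they fit an LP-tree to it greedily. LP-trees allow both the importance of an attribute and the preference over its values to depend on more important attributes. Most other work on learning lexicographic models uses pairwise comparisons (Schmitt and Martignon, 2006; Booth et al., 2010; Liu and Truszczynski, 2015).

Fargier et al. (2022) analyse the complexity of the unsupervised problem. They give a sample bound for trees with a bounded number of leaves, and a polynomial-time algorithm for trees with one branch and one attribute per node. Their criterion, the *ranking loss*, is a difference of expected ranks divided by the number of alternatives. Any tree that agrees with the target on its first $\lceil\log_2(1/\varepsilon)\rceil$ levels has ranking loss at most $\varepsilon$. If the sales are concentrated on a small part of the catalogue, such a tree can still misorder everything that is sold. Their sample bound also assumes that the data follow an LP-tree exactly.

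We ask for a tree that explains the entire distribution of sales, in $\ell_1$ distance, nearly as well as the best tree does. Such a guarantee controls the ranking loss, the quality of every shortlist, and the quality of the completions recommended for partial configurations.

When the order is *known*, this is monotone density estimation. On $N$ points it takes $O(\ln N/\varepsilon^3)$ examples (Birgé, 1987; see Chan et al., 2013). When the order is unknown, Birgé's histogram becomes an unknown decision tree with $O(n/\varepsilon)$ leaves and depth up to $n$, and the general methods are too slow:

- The algorithm of Chen and Moitra (2019) for mixtures of subcubes is superpolynomial in the number of leaves.
- The robust histogram learner of Diakonikolas et al. (2018) is exponential in the dimension.
- Blanc et al. (2023) learn decision tree distributions of depth $r$ in time $\mathrm{poly}(n)(r/\varepsilon)^{O(r)}$. They need conditional samples or coordinatewise monotonicity, and conditional preferences need not have the latter.

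Learning arbitrary decision tree distributions is at least as hard as learning decision trees from uniform examples (Feldman et al., 2008).

This paper gives a polynomial-time algorithm for LP-trees with any number of leaves, for fixed bounds on the domain sizes and on the number of attributes per node (Theorem 10). The distribution is arbitrary, and an adversary may alter a fraction $\eta$ of the sample. From $O(n\ln n/\varepsilon^3+\ln(1/\delta)/\varepsilon^2)$ examples, the algorithm returns an LP-tree and a distribution that is non-increasing along it. With probability at least $1-\delta$ its error is $O(\mathrm{opt}+\eta)+\varepsilon$, where $\mathrm{opt}$ is the error of the best model. We also prove a matching lower bound on the sample size, for binary attributes and $\varepsilon$ not exponentially small (Theorem 11). In that range, not knowing the tree costs a factor $\Theta(\ln n)$ over Birgé's rate.

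The main step is to compute a list of polynomially many subsets of the domain that contains all the nodes of a good tree. Section 2 sets up the model and Section 3 decomposes the target distribution. Section 4 lists the nodes on the branch of the best alternative, and Section 5 lists the others. Section 6 selects a tree from the list and proves the two theorems.

## 2 Background and notations

### 2.1 Combinatorial domain

There are $n\ge2$ attributes, each with between $2$ and $d$ values. The product $\Omega$ of their domains is the set of alternatives, and $o[X]$ is the value of attribute $X$ in alternative $o$. For $f:\Omega\to\mathbb R$ and $U\subseteq\Omega$, we write $f(U)=\sum_{o\in U}f(o)$ and $\|f\|_1=\sum_o|f(o)|$.

A *cell* is the set of alternatives obtained by fixing the values of some attributes. The other attributes are *free* in the cell. We write $\mathcal P_r(E)$ for the family of cells obtained from a cell $E$ by fixing at most $r$ further attributes. This family includes $E$.

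### 2.2 Lexicographic preference trees

In an LP-tree, each node carries a non-empty set of attributes, its *label*, and a linear order on the instantiations of that label. A node that is not a leaf has one child per instantiation, or a single child shared by all instantiations. Each attribute occurs once on each branch. To compare two alternatives, one follows them from the root to the first node on whose label they differ, and applies the order of that node. The best alternative has rank $1$.

Let $\mathrm{LPT}^k$ be the class of LP-trees whose labels have at most $k$ attributes, and put $D=d^k$. **Throughout, $k$ and $d$ are fixed. Constants in $O(\cdot)$ and degrees of polynomials depend on them only.**

In the analysis we duplicate shared children and identify each node with the cell of alternatives that reach it. Single alternatives also count as nodes, placed below the last labelled ones. Every node is then an interval of ranks.

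A *partial LP-tree* is such an expanded tree in which branches may stop early. Its leaves are linearly ordered cells that partition $\Omega$. Appending a single branch below each leaf turns it into an LP-tree without increasing the number of leaves.

### 2.3 Learning model

Fargier et al. (2018, 2022) assume that the distribution $p$ of chosen alternatives is non-increasing along a target order $\succ^*$. They evaluate an order $\succ$ by

$$\mathrm{rloss}_p(\succ,\succ^*)=\frac{\mathbb E_p[\mathrm{rank}(\succ,\cdot)]-\mathbb E_p[\mathrm{rank}(\succ^*,\cdot)]}{|\Omega|}.$$

We measure instead how much $p$ must change for $\succ$ to satisfy their assumption.

**Definition 1.** For a distribution $p$ and a linear order $\succ$, let $\mathrm{loss}_p(\succ)$ be the minimum of $\|p-f\|_1$ over the distributions $f$ that are non-increasing along $\succ$. Let $\mathrm{opt}(p)=\min_{\varphi\in\mathrm{LPT}^k}\mathrm{loss}_p(\varphi)$.

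The original model is the case $\mathrm{opt}(p)=0$.

**Proposition 1.** *Each of the following quantities is at most $\mathrm{loss}_p(\succ)$:*

1. *$\sum_i\big(p(o_i')-p(o_i)\big)$, for any pairwise disjoint pairs with $o_i\succ o_i'$;*
2. *$p(U)-p(T)$, for any set $U$, where $T$ consists of the $|U|$ best alternatives for $\succ$;*
3. *$\sum_U\big(\max_{o\in U}p(o)-p(o_U)\big)$, where $U$ ranges over any partition of $\Omega$ and $o_U$ is the best element of $U$ for $\succ$;*
4. *$\mathrm{rloss}_p(\succ,\succ^*)$, for any order $\succ^*$.*

*Proof.* Let $f$ attain the loss. Since $f(o_i')\le f(o_i)$, the first sum is at most $\|p-f\|_1$. For item 2, pair $T\setminus U$ with $U\setminus T$. For item 3, pair $o_U$ with a most probable element of $U$ when they differ. Finally, the expected rank is the sum over $0\le t<|\Omega|$ of the probability of lying outside the $t$ best alternatives, so item 2 implies item 4. ∎

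In item 3, one may partition $\Omega$ by the values of the attributes that a user has already set. The best completion for $\succ$ then predicts her final choice with probability within $\mathrm{loss}_p(\succ)$ of that of the best possible predictor.

The input is a multiset $\mathcal S$ of $m$ alternatives, with empirical distribution $p_{\mathcal S}$. We call it an *$\eta$-corrupted sample from $p$* if it is obtained from $m$ independent draws from $p$ by replacing at most $\eta m$ of them. The replacements may depend on all the draws.

## 3 Decomposing the distribution

In Sections 3 to 6.2, fix a tree $\varphi\in\mathrm{LPT}^k$ and a distribution $q$, non-increasing along $\varphi$, with $\|p-q\|_1=\mathrm{opt}(p)$. Nodes and ranks refer to $\varphi$ unless stated otherwise. The algorithms know neither $\varphi$ nor $q$. We assume that $1/\varepsilon$ is an integer at least $2$, and put

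$$\tau=\varepsilon^2/n,\qquad s=2nD^2/\varepsilon .$$

### 3.1 Layers and blocks

Let $I_t$ be the set of the $t$ best alternatives. As usual for monotone distributions, we write $q$ as a sum of *layers*:

$$q=\sum_t\mu_t\mathbf 1_{I_t},\qquad \mu_t\ge0,\qquad \sum_t t\mu_t=1 .$$

For a cell $E$, let $u_E(t)=\min(|E\cap I_t|,|E\setminus I_t|)$. We say that $I_t$ *cuts* $E$ if $u_E(t)>0$. The distance from $q$ to a constant on $E$ is

$$B(E)=\min_c\sum_{o\in E}|q(o)-c|=\sum_t\mu_tu_E(t).\tag{1}$$

Indeed, the minimum is attained at the value of $q$ on the alternative of median rank in $E$, and $I_t$ separates exactly $u_E(t)$ elements of $E$ from that alternative. Note that $B(E)\le1$. If $E$ is partitioned into cells, their values of $B$ sum to at most $B(E)$.

Let $E$ be any cell with more than one element, and consider the smallest node that contains it. The attributes of its label that are free in $E$ form a non-empty set $V(E)$. Fixing them partitions $E$ into between $2$ and $D$ *blocks* of equal size. The blocks are linearly ordered: every element of a better block is preferred to every element of a worse one.

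For $X$ free in $E$, define the *score*

$$\sigma_f(E,X)=\max|f(P)-f(P')|,$$

where $P,P'\in\mathcal P_k(E)$ fix the same attributes and differ only in the value of $X$.

**Proposition 2.** *Let $E$ be a cell.*

1. *If $|E|>1$, some attribute $X_E\in V(E)$ has $\sigma_q(E,X_E)\ge B(E)/(kD)$.*
2. *For every $c$, $\ \sum_{o\in E}|q(o)-c|\le(4D+1)\max_{P\in\mathcal P_k(E)}\big|q(P)-c|P|\big|$.*

*Proof.* We may assume $|E|>1$. Let $T$ and $T'$ be the best and worst blocks. For every $t$,

$$|T\cap I_t|-|T'\cap I_t|=\min(u_E(t),|T|)\ge u_E(t)/D .$$

Hence $q(T)-q(T')\ge B(E)/D$. One passes from $T$ to $T'$ by changing at most $k$ attributes of $V(E)$ one at a time, which gives item 1.

Let $\xi$ be the maximum in item 2, and $c'$ a median of $q$ on $E$. The same inequality gives $B(E)\le2D\xi$. Also $|E|\,|c-c'|\le\xi+B(E)$. The sum in item 2 is therefore at most $2B(E)+\xi\le(4D+1)\xi$. ∎

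### 3.2 The spine and the atoms

Let $o^*$ be the best alternative. The *spine* is its branch

$$\Omega=S_0\supset S_1\supset\dots\supset S_h=\{o^*\},\qquad h\le n .$$

For $i<h$, we assign *level* $i$ to:

- the attributes in the label of $S_i$;
- the children of $S_i$ other than $S_{i+1}$, called *side cells*;
- the layers with $S_{i+1}\subsetneq I_t\subseteq S_i$.

Level $h$ has one side cell, $S_h$, and one layer, $t=1$. The side cells partition $\Omega$, and there are at most $nD$ of them.

Let $\nu_i$ be the sum of the $\mu_t$ of level $i$, and put $w_i=\nu_i|S_{i+1}|$ for $i<h$. The layers of level $i<h$ have total mass between $w_i$ and $Dw_i$. Moreover,

$$\sum_{i<h}\nu_i\mathbf 1_{S_{i+1}}\ \le\ q\ \le\ \bar q:=\sum_{i\le h}\nu_i\mathbf 1_{S_i}.\tag{2}$$

The function $\bar q$ is constant on each side cell, and $\bar q(\Omega)\le D$.

A node $C$ inside a side cell $R$ is *small* if $|C|=1$ or $|C|\le\varepsilon|R|$. The maximal small nodes are the *atoms*. They form a partition of $\Omega$, which is Birgé's partition adapted to the tree.

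**Proposition 3.** *There are at most $s/2$ atoms, and $\sum_{C\text{ atom}}B(C)\le\varepsilon$.*

*Proof.* An atom inside $R$ has at least $\varepsilon|R|/D$ elements, which gives the count. The atoms are disjoint intervals, so $I_t$ cuts at most one of them, say $C\subseteq R$. If $R$ has level $i$, then $I_t\supseteq S_{i+1}$, so $u_C(t)\le\varepsilon|R|=\varepsilon|S_{i+1}|\le\varepsilon t$. Now apply (1). ∎

### 3.3 Sampling error and corruption

For an atom $C$, let

$$\Delta(C)=\max\{|p_{\mathcal S}(P)-q(P)|:\ P\subseteq C\text{ is a cell}\}.$$

Extend $\Delta$ additively to unions of atoms, and write $\Delta$ for $\Delta(\Omega)$. Two cells are disjoint or intersect in a cell. So for every union of atoms $U$,

$$|p_{\mathcal S}(P)-q(P)|\le\Delta(U)\quad\text{for every cell }P\subseteq U.\tag{3}$$

We also need

$$\Delta^*=\max_\psi\sum_{E\text{ leaf of }\psi}\ \max_{P\in\mathcal P_k(E)}|p_{\mathcal S}(P)-q(P)|,$$

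where $\psi$ ranges over all partial LP-trees with labels of size at most $k$ and at most $s$ leaves.

**Proposition 4.** *There is a constant $c_0$ such that, if $\mathcal S$ is an $\eta$-corrupted sample from $p$ of size $m\ge c_0\big(n\ln n/\varepsilon^3+\ln(1/\delta)/\varepsilon^2\big)$, then with probability at least $1-\delta$,*

$$\max(\Delta,\Delta^*)\le\mathrm{opt}(p)+2\eta+O(\varepsilon).$$

*Proof.* Replacing one example changes $\Delta$ and $\Delta^*$ by at most $2/m$. Couple each draw from $p$ with a draw from $q$ so that they differ with probability $\mathrm{opt}(p)/2$. By Hoeffding's inequality, except with probability $\delta/3$, the sample $\mathcal S$ differs from the sample from $q$ in at most $(\mathrm{opt}(p)/2+\eta+\varepsilon)m$ places. It remains to bound both quantities by $O(\varepsilon)$ for an uncorrupted sample from $q$.

For $\Delta^*$, choose the leaves of $\psi$, and one cell $P$ and one sign per leaf. There are $n^{O(s)}$ choices. Each gives the deviation of the empirical mean of a function with values in $[-1,1]$. Hoeffding's inequality and a union bound give $\Delta^*\le\varepsilon$, except with probability $\delta/3$.

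For $\Delta$, we use a standard consequence of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Among $N$ events of probability at most $v$, the expected largest deviation of an empirical frequency is at most $\sqrt{2v\ln(2N)/m}+\ln(2N)/m$.

Fix an atom $C$, and put $\omega=\bar q(C)$ and $\lambda=\ln(2nd)/m$. At most $(nd)^r$ subcells of $C$ fix exactly $r$ further attributes. Each has probability at most $2^{-r}\omega$, because $\bar q$ is constant on $C$. Let $r_0\ge0$ be the least integer with $2^{-r_0}\omega\le\lambda$. A subcell with $r>r_0$ lies in one with $r=r_0$, and its deviation exceeds that of the latter by at most $\lambda$. Thus

$$\mathbb E\,\Delta(C)\le\lambda+\sum_{r=0}^{r_0}\Big(\sqrt{2^{1-r}(r+1)\omega\lambda}+(r+1)\lambda\Big)=O\big(\sqrt{\omega\lambda}+\lambda\big),$$

where we used $(r_0+1)^2=O(1+\sqrt{\omega/\lambda})$. By the Cauchy–Schwarz inequality and $\bar q(\Omega)\le D$, we get $\mathbb E\,\Delta=O(\sqrt{s\lambda}+s\lambda)=O(\varepsilon)$. McDiarmid's inequality gives $\Delta\le\mathbb E\,\Delta+\varepsilon$, except with probability $\delta/3$. ∎

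The rest of the analysis of the algorithm is deterministic, and holds for every sample.

## 4 Finding the spine

Sorting the attributes by their marginal distributions, as Fargier et al. (2022) do for trees with one branch, is sensitive to corruption.

**Example 1.** Take binary attributes $X_1,\dots,X_n$ in this order of importance, with $0$ always preferred. Let $q$ be the average of the uniform distributions on $S_1,\dots,S_n$. Then $q(X_i=1)=(i-1)/(2n)$. If a fraction $\eta$ of the sample consists of copies of one alternative, an attribute can move by about $2\eta n$ places in the sorted list.

We will give up the levels where the noise dominates, and search separately for each remaining spine node. The search need not visit the earlier spine nodes, so it can cross a damaged part of the spine.

### 4.1 Clean levels

Let $\Delta_i$ be the value of $\Delta$ on the union of the side cells of level $i$. Define the constants

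$$L=(k+1)(32D^3+1),\qquad\gamma=\frac1{8L},\qquad\kappa=\frac{\gamma}{16D^3}.$$

**Definition 2.** A level $j<h$ is *clean* if $w_j\ge\tau$ and

$$\sum_{i=a}^{j+1}\Delta_i\le\kappa\sum_{i=a+1}^{j}w_i\qquad\text{for all }0\le a<j.\tag{4}$$

Level $h$ is clean if $o^*$ occurs in $\mathcal S$.

**Proposition 5.** *The layers whose level is not clean have total mass $O(\varepsilon+\Delta)$.*

*Proof.* Levels with $w_j<\tau$ contribute at most $Dn\tau$. If level $h$ is not clean, it contributes $\mu_1\le q(o^*)=\Delta_h$.

For the other levels we use the covering argument of the Hardy–Littlewood maximal inequality. Take the largest $j$ that violates (4), with a witness $a$. Set the interval $[a+1,j]$ aside, and repeat with the levels up to $a$. The intervals obtained are disjoint and cover all violating levels. The enlarged intervals $[a,j+1]$ cover each level at most three times. So the $w_j$ of the violating levels sum to at most $3\Delta/\kappa$. ∎

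### 4.2 Peeling algorithm

The algorithm shrinks a cell repeatedly, as in the peeling heuristic of Friedman and Fisher (1999), but with a different rule. For a cell $K$ and $P\in\mathcal P_k(K)\setminus\{K\}$, define the *defect*

$$\mathrm{def}_f(K,P)=\max\Big\{|K|\Big(\frac{f(Q')}{|Q'|}-\frac{f(Q)}{|Q|}\Big):\ Q,Q'\in\mathcal P_{2k}(K),\ Q\subseteq P,\ Q'\cap P=\emptyset\Big\}.$$

A large defect is evidence that $P$ should not be ranked first in $K$. Given a threshold $\theta$, we say that $P$ *passes* if $\mathrm{def}_{p_{\mathcal S}}(K,P)\le\theta$. Let $\mathrm{Peel}(K,\theta)$ be the intersection of the inclusion-maximal cells that pass. If no cell passes, or if the intersection is empty, let it be $K$.

> **Algorithm 1: candidates for the spine**
>
> 1. For every $W\in\mathcal P_1(\Omega)$, and every non-increasing sequence, possibly empty, of at most $c_1\ln(1/\tau)$ powers of two in $[\gamma\tau/(2d),1]$:
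>    - a. set $K\leftarrow W$;
>    - b. for each $\theta$ of the sequence in turn, set $K\leftarrow\mathrm{Peel}(K,\theta)$;
>    - c. output every cell obtained from $K$ by freeing at most $k+1$ attributes.
> 2. Output $\{o\}$ for every $o\in\mathcal S$.

The constant $c_1$ is determined in the proof of Proposition 7.

Fix a clean level $j<h$. If $j+1<h$, choose an attribute $Y$ of level $j+1$ and a value $y\ne o^*[Y]$, and let $W=\{Y=y\}$. If $j+1=h$, let $W=\Omega$. In both cases $W$ meets no side cell of level greater than $j+1$, so the noise at those levels has no effect.

Call $K$ *admissible* if it is obtained from $W$ by fixing some attributes of level at most $j$ to their values in $o^*$. Let $a(K)$ be the least level at most $j$ that has a free attribute in $K$, or $j+1$ if there is none. Then $K\subseteq S_{a(K)}$. Put

$$g_i(K)=\nu_i\,|S_{i+1}\cap K|\quad(i\le j),\qquad G(K)=\sum_{a(K)<i\le j}g_i(K).$$

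We have $g_i(W)\ge w_i/d$. Fixing an attribute of level $b$ to its value in $o^*$ increases no $g_i$, and leaves $g_i$ unchanged for $i\ge b$. In particular $g_j(K)=g_j(W)$, so

$$\tau/d\le G(K)\le1\qquad\text{whenever }a(K)<j.\tag{5}$$

**Proposition 6.** *Let $K$ be admissible, with $a=a(K)<j$, and let $0<\theta<G(K)/2$. Suppose that all defects at $K$ for $p_{\mathcal S}$ and for $q$ differ by at most $\theta/2$. Then $K'=\mathrm{Peel}(K,\theta)$ has the following properties.*

1. *It is admissible, and it fixes a new attribute of level $a$.*
2. *If it fixes a new attribute of level $b$, then $\sum_{a<i<b}g_i(K)\le2\theta$.*
3. *If it leaves free an attribute of level $b\le j$, then $\sum_{a\le i\le b}g_i(K)\ge\theta/(2D^3)$.*

*Proof.* The best block of $K$ is $T=K\cap S_{a+1}$. It has $\mathrm{def}_q(K,T)\le0$, so it passes. Put $\beta=\sum_{i\le a}\nu_i$. By (2),

$$q\le\beta\ \text{ on }K\setminus T,\qquad q\ge\beta+\sum_{a<i\le j}\nu_i\mathbf 1_{S_{i+1}}\ \text{ on }T.$$

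Let $P\ne T$ be a maximal passing cell. By maximality, $P$ is not contained in $T$. So it meets another block in a cell $Q\in\mathcal P_{2k}(K)$, on which $q\le\beta$. Consider one of the conditions $X=x$ that $P$ adds to $K$, and let $b$ be the level of $X$.

- If $x\ne o^*[X]$, take $Q'=T\cap\{X=o^*[X]\}$. Each $S_{i+1}$ occupies at least as large a fraction of $Q'$ as of $T$. Hence $\mathrm{def}_q(K,P)\ge G(K)$.
- If $x=o^*[X]$ and $b>a$, take $Q'=T\cap\{X=x'\}$ for some $x'\ne x$. For $i<b$, the cell $S_{i+1}$ occupies the same fraction of $Q'$ as of $T$. Hence $\mathrm{def}_q(K,P)\ge\sum_{a<i<\min(b,j+1)}g_i(K)$.

Since $\mathrm{def}_q(K,P)\le2\theta<G(K)$, we must have $x=o^*[X]$ and $b\le j$, and the inequality of item 2 holds. The conditions that define $T$ also have these properties. So the intersection of the maximal passing cells is non-empty and admissible, and item 2 holds. One of these cells contains $T$ and differs from $K$, so it fixes an attribute of level $a$. This proves item 1.

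For item 3, let $X$ have level $b\le j$ and be free in $K'$. The cell $P=K\cap\{X=o^*[X]\}$ would be maximal if it passed. So it does not pass, and $\mathrm{def}_q(K,P)>\theta/2$. Put $\beta'=\sum_{i<a}\nu_i$. By (2), we have $q\ge\beta'$ on $K$, and $q\le\beta'+\sum_{a\le i\le b}\nu_i\mathbf 1_{S_i}$ on $K\setminus P$. Every $Q'\in\mathcal P_{2k}(K)$ has $|K|/|Q'|\le D^2$. Therefore

$$\mathrm{def}_q(K,P)\le D^2\sum_{a\le i\le b}\nu_i|S_i\cap K|\le D^3\sum_{a\le i\le b}g_i(K).\qquad∎$$

A round may fix a deep attribute while a more important one stays free. This reduces $G(K)$, while the noise at the shallower levels remains. The next proof shows that the skipped attributes are fixed before $G(K)$ can fall too far.

**Proposition 7.** *Algorithm 1 runs in time polynomial in $n$, $m$ and $1/\varepsilon$. It outputs $\Omega$, and it outputs $S_j$ for every clean level $j$.*

*Proof.* There are at most $2^{A+A'}$ non-increasing sequences of length at most $A$ over $A'$ values. Here both numbers are $O(\ln(1/\tau))$, which gives the time bound. The empty sequence yields $\Omega$, and step 2 handles level $h$.

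Let $j<h$ be clean, and start from $K_0=W$. Write $a_r=a(K_r)$ and $G_r=G(K_r)$. While $a_r<j$, round $r$ takes the power of two $\theta_r\in(\gamma G_r/2,\gamma G_r]$ and sets $K_{r+1}=\mathrm{Peel}(K_r,\theta_r)$. Call a round *valid* if the hypotheses of Proposition 6 hold. During valid rounds, $a_r$ does not decrease, and $G_r$ and $\theta_r$ do not increase.

*Progress.* Suppose that all rounds up to $r+k$ are valid and that $a_{r+k+1}\le j$. Item 1 of Proposition 6 gives $a_{r+k}>a_r$. Item 3, applied to round $r+k$ with $b=a_{r+k+1}$, then gives

$$\sum_{a_r<i\le a_{r+k+1}}g_i(K_r)\ge\frac{\theta_{r+k}}{2D^3}.\tag{6}$$

*Every round is valid.* Suppose that all rounds before $r^*$ are valid and that $a:=a_{r^*}<j$. For $r\le r^*$, put

$$H_r=\sum_{a<i\le j}g_i(K_r).$$

This sequence is non-increasing, $H_r\le G_r$, and $H_{r^*}=G_{r^*}$. We claim that $H_{r^*}\ge H_0/2$.

Suppose not. Let $r_1$ be the first round with $H_{r_1+1}<H_0$, and $r_2$ the first with $H_{r_2+1}<H_0/2$. Thus $r_1\le r_2<r^*$. Round $r_1$ fixes an attribute of level greater than $a$. By item 2,

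$$\Phi:=\sum_{a_{r_1}<i\le a}g_i(K_{r_1})\le2\theta_{r_1}\le2\gamma G_{r_1}.$$

Since $G_{r_1}=\Phi+H_0$, we get $G_{r_1}\le2H_0$ and $\Phi\le4\gamma H_0$. It follows that

$$\gamma H_0/4\le\theta_r\le2\gamma H_0\qquad\text{for }r_1\le r\le r_2 .$$

Divide these rounds into consecutive groups of $k+1$. By (6), each complete group accounts for at least $\gamma H_0/(8D^3)$ of the sum $\Phi$. Different groups use disjoint intervals of levels within $(a_{r_1},a]$. So there are at most $32D^3$ complete groups, and at most $L$ rounds.

By item 2, applied to the deepest newly fixed attribute, each of these rounds decreases $H_r$ by at most $2\theta_r\le4\gamma H_0$. Hence $H_{r_2+1}\ge(1-4\gamma L)H_0=H_0/2$. This contradiction proves the claim.

The cell $K_{r^*}$ lies in the side cells of levels $a$ to $j+1$. By (3) and (4), its defects for $p_{\mathcal S}$ and for $q$ differ by at most

$$2D^2\sum_{i=a}^{j+1}\Delta_i\le2D^2\kappa\, d\,H_0\le4D^3\kappa\, G_{r^*}=\gamma G_{r^*}/4\le\theta_{r^*}/2 .$$

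So round $r^*$ is valid.

*Termination.* If $a_{r+k+1}<j$, then (6) gives $G_r\ge\big(1+\gamma/(4D^3)\big)G_{r+k+1}$. By (5), the process stops within $c_1\ln(1/\tau)$ rounds for a constant $c_1$, and its thresholds lie in the range that the algorithm tries. The final cell is admissible and has $a(K)\ge j$. Freeing its attributes of level $j$, and $Y$ if it was used, gives $S_j$. ∎

## 5 Finding the nodes off the spine

### 5.1 Pruning the target

Put $\alpha=1/(4kD)$. A cell $E$ that is a union of atoms is *strong* if

$$B(E)\ge\tau+4\Delta(E)/\alpha,$$

and *weak* otherwise.

For each side cell $R$, define a decision tree $\mathcal T_R$ as follows. Start at $R$. Stop at a cell $E$ if it is an atom or is weak. Otherwise split $E$ by the values of the attribute $X_E$ of Proposition 2.

This tree follows $\varphi$, reading each label one attribute at a time. All its cells are unions of atoms. Each cell that it splits is a union of children of one node of $\varphi$, and these children are its blocks. In particular, the blocks of such a cell are intervals of ranks.

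### 5.2 Search with a budget

Blanc et al. (2021, 2023) search for a decision tree among the influential variables. Here a single cell may have logarithmically many attributes of high score, so branching on all of them at every step gives only a superpolynomial bound. We therefore fix several attributes at once, and share one budget among all the steps.

> **Algorithm 2: candidates below a cell $R$**
>
> 1. Start at $E=R$, with budget $J=\lceil c_2\ln(1/\tau)\rceil$.
> 2. Output every cell, including $R$, that can be reached within the budget by repeating the following move:
>    - a. sort the free attributes by non-increasing $\sigma_{p_{\mathcal S}}(E,\cdot)$;
>    - b. choose an integer $\ell\ge1$, and pay $\ell$;
>    - c. fix any subset of the first $\ell$ attributes, to any values.

There are at most $(2d+2)^{J+1}$ sequences of moves, so the algorithm runs in polynomial time on every input.

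**Proposition 8.** *For a suitable constant $c_2$, Algorithm 2 started at a side cell $R$ outputs every cell of $\mathcal T_R$.*

*Proof.* Fix a cell $E^*\ne R$ of $\mathcal T_R$. All cells before it on its branch are strong. Choose *checkpoints* $F_1=R,F_2,\dots,F_{z+1}=E^*$ on this branch: $F_{i+1}$ is the first cell after $F_i$ that equals $E^*$ or has $B(F_{i+1})<(1-\alpha)B(F_i)$. Write $B_i=B(F_i)$. The numbers $B_1,\dots,B_z$ decrease geometrically and lie in $[\tau,1]$, so $z=O(\ln(1/\tau))$.

*One move per checkpoint.* Let $E$ lie on the branch between $F_i$, included, and $F_{i+1}$, excluded. If $c$ is a median of $q$ on $F_i$, then

$$\sum_{o\in F_i\setminus E}|q(o)-c|\le B_i-B(E)\le\alpha B_i .$$

Take two subcells of $E$ that attain $\sigma_q(E,X_E)$, and impose their additional conditions on $F_i$ instead of $E$. Outside $E$, the two resulting cells are disjoint and have equal sizes. So

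$$\sigma_q(F_i,X_E)\ge4\alpha B(E)-\alpha B_i\ge2\alpha B_i .$$

By (3), the empirical scores at $F_i$ are within $2\Delta(F_i)\le\alpha B_i/2$ of the scores for $q$. Every attribute sorted no later than $X_E$ therefore has score at least $\alpha B_i$ for $q$. It follows that one move leads from $F_i$ to $F_{i+1}$, at cost at most

$$\frac1{\alpha B_i}\sum_X\sigma_q(F_i,X).\tag{7}$$

*The total score of a layer.* Let $I_t$ cut a cell $F$, and put $u=u_F(t)$. Let $F^0=F$, and let $F^{e+1}$ be the unique block of $F^e$ cut by $I_t$, as long as there is one. Suppose that $I_t$ separates two alternatives of $F$ that differ only in $X$. The last $F^e$ that contains both of them has $X\in V(F^e)$. The sets $V(F^e)$ are disjoint, so $X$ determines $e$.

Consequently the score of $X$ for $\mathbf 1_{I_t}$ is at most $|F^e|\le2^{-e}|F|$ if $X\in V(F^e)$, and is zero if $X$ lies in no such set. The score is also at most $u$. Thus

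$$\sum_X\sigma_{\mathbf 1_{I_t}}(F,X)\le k\sum_{e\ge0}\min(u,2^{-e}|F|)\le k\,u\,\big(\log_2(|F|/u)+3\big).\tag{8}$$

Scores are subadditive, so we can bound (7) layer by layer. Layers with $u_{F_i}(t)\ge|F_i|/(2D)$ contribute $O(1)$ in all. Every other layer that cuts $F_i$ is either *upper*, meaning $|F_i\cap I_t|<|F_i|/(2D)$, or *lower*, meaning $|F_i\setminus I_t|<|F_i|/(2D)$.

*Upper layers.* Let the best alternative of $F_i$ have rank $y_i+1$. The best block of $F_i$ is an interval with at least $|F_i|/D$ elements. So $u_{F_i}(t)=t-y_i$ whenever $0<t-y_i\le|F_i|/(2D)$, and all upper layers are of this form. Put

$$M_y(x)=\sum_{y<t\le y+x}\mu_t(t-y).$$

Below, $x$ ranges over $1,2,4,\dots$ Up to an additive constant, the logarithm in (8) is the number of such $x$ in $[u,|F|/(2D)]$. So the upper layers contribute to the total cost at most $O(z)$ plus a constant times

$$\sum_{i=1}^z\ \sum_{x\le|F_i|/(2D)}\frac{M_{y_i}(x)}{B_i}.\tag{9}$$

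By (1), each term of (9) is at most $1$.

Divide $1,\dots,z$ into maximal intervals $[i',i'']$ on which $y_i$ has a constant value $y$. Put $x_0=|F_{i'}|/(2D)$ and $B_0=1$. We claim that

$$M_y(x)\le(x/x_0)\,B_{i'-1}\qquad\text{for }x\le x_0.\tag{10}$$

It suffices to show that $x_0\sum_{y<t\le y+x_0}\mu_t\le B_{i'-1}$. Take $t$ in this range.

- If $i'=1$, then $I_t$ cuts the side cell $R$, so $t\ge|R|\ge x_0$. The claim follows from $\sum_t t\mu_t=1$.
- If $i'>1$, some split between $F_{i'-1}$ and $F_{i'}$ discards the current best alternative, and hence the whole current best block. That block has at least $x_0$ elements. They are all preferred to those of $F_{i'}$, so they lie in $I_t$. Also $|F_{i'}\setminus I_t|\ge x_0$. Hence $u_{F_{i'-1}}(t)\ge x_0$, and the claim follows from (1).

For fixed $x$, the terms of (9) with $i\in[i',i'']$ grow geometrically with $i$. Their sum is at most $\alpha^{-1}\min(1,M_y(x)/B_{i''})$. By (10), the whole interval contributes at most

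$$\frac1\alpha\sum_{x\le x_0}\min\Big(1,\frac{x}{x_0}\cdot\frac{B_{i'-1}}{B_{i''}}\Big)\le\frac1\alpha\Big(\log_2\frac{B_{i'-1}}{B_{i''}}+3\Big).$$

These logarithms telescope. So (9) is at most $\alpha^{-1}(\log_2(1/\tau)+3z)=O(\ln(1/\tau))$.

*Lower layers.* The same argument applies with the worst alternative and the worst block in place of the best ones. For the first interval, it again uses only that a layer cutting $R$ has $t\ge|R|$.

The total cost is therefore $O(\ln(1/\tau))$. ∎

## 6 Lexicographic preference trees with any number of leaves

### 6.1 Selecting a tree

Let $\mathcal Z$ consist of $0$ and the numbers $(1+\varepsilon)^{-i}$, for integers $i\ge0$, that are at least $\varepsilon/|\Omega|$. This set has polynomial size.

A *stepped tree* is a partial LP-tree with labels of size at most $k$ and at most $s$ leaves, together with a value $f_E\in\mathcal Z$ at each leaf $E$. The values must be non-increasing in the order of the leaves. They define a function $f$ on $\Omega$. In the manner of minimum distance estimation (Devroye and Lugosi, 2001; Diakonikolas et al., 2018), we set

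$$\mathrm{cost}(f)=\sum_{E\text{ leaf}}\ \max_{P\in\mathcal P_k(E)}\big|p_{\mathcal S}(P)-f_E|P|\big| .$$

> **Algorithm 3: learning an LP-tree**
>
> 1. Run Algorithm 1. Let $\mathcal L_1$ be the union of $\mathcal P_k(C)$ over its outputs $C$.
> 2. Let $\mathcal L_2$ consist of:
>    - a. the outputs of Algorithm 2, started at each cell of $\mathcal L_1$;
>    - b. for all $C\supseteq C'$ in $\mathcal L_1$, the chain of cells from $C$ to $C'$ obtained by adding the conditions of $C'$ one at a time, in a fixed order of the attributes.
> 3. Let $\mathcal L$ be the union of $\mathcal P_k(C)$ over $C\in\mathcal L_2$.
> 4. Find a stepped tree $\hat f$ of minimum cost among those whose nodes all lie in $\mathcal L$.
> 5. Complete it to an LP-tree $\hat\varphi$. Return $\hat\varphi$ and $\hat q=\hat f/\|\hat f\|_1$, taking $\hat q$ uniform if $\hat f=0$.

**Proposition 9.** *Some stepped tree $f$ with all its nodes in $\mathcal L$ satisfies $\|f-q\|_1=O(\varepsilon+\Delta)$.*

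*Proof.* Let $q'$ be the sum of the layers of clean levels. By Proposition 5, $\|q-q'\|_1=O(\varepsilon+\Delta)$. By Proposition 7, $\mathcal L_1$ contains $\Omega$, and it contains $S_j$ and its children for every clean level $j$.

Start at $\Omega$, and treat the clean levels in increasing order. To treat level $j$, go from the current cell to $S_j$ along the chain of step 2b. Each step of the chain becomes a node with one attribute. Its child on the chain is ranked first, and its other children are leaves. If $j<h$, give $S_j$ the label and the order that it has in $\varphi$, and continue from $S_{j+1}$. After the last clean level, the current cell becomes a leaf. The function $q'$ is constant on every leaf created so far.

It remains to treat each side cell $R$ of a clean level $j<h$. Take the leaves of $\mathcal T_R$, and split into its blocks each one that is not a node of $\varphi$. The resulting cells are the leaves of a pruning of the subtree of $\varphi$ at $R$. The internal nodes of this pruning are cells of $\mathcal T_R$, so they lie in $\mathcal L_2$ by Proposition 8. Its leaves therefore lie in $\mathcal L$. Attach this pruning at $R$.

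The leaves of the trees $\mathcal T_R$ are disjoint unions of atoms, and each is an atom or is weak. Splitting a cell does not increase the sum of the values of $B$. By Proposition 3, the attached prunings have at most $s/2$ leaves in all, and the sum of $B$ over these leaves is at most

$$\varepsilon+s\tau+4\Delta/\alpha=O(\varepsilon+\Delta).$$

There are at most $nD\le s/2$ other leaves.

By construction, if a leaf $E$ precedes a leaf $E'$, then $\min_E\mathbf 1_{I_t}\ge\max_{E'}\mathbf 1_{I_t}$ for every layer of a clean level. The same then holds for $q'$. Assigning to each leaf a median of $q'$ on it therefore gives non-increasing values. On a side cell of a clean level, $q-q'$ is constant, so the resulting function is within $O(\varepsilon+\Delta)$ of $q'$.

Its mass is at most $2$, because a median of non-negative numbers is at most twice their mean. Rounding its values down to $\mathcal Z$ preserves their order and adds an error of at most $4\varepsilon$. ∎

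### 6.2 Time and sample complexity

**Theorem 10.** *Fix $k$ and $d$. There are a constant $A$ and a deterministic algorithm with the following property. Let $p$ be any distribution over $n\ge2$ attributes with at most $d$ values each, and let $0<\varepsilon,\delta<1$. The algorithm receives $\varepsilon$ and an $\eta$-corrupted sample from $p$ of size*

$$m\ge A\Big(\frac{n\ln n}{\varepsilon^3}+\frac{\ln(1/\delta)}{\varepsilon^2}\Big).$$

*In time polynomial in $n$ and $m$, it returns a tree $\hat\varphi\in\mathrm{LPT}^k$ with $O(n/\varepsilon)$ leaves and a distribution $\hat q$ that is non-increasing along $\hat\varphi$. With probability at least $1-\delta$,*

$$\mathrm{loss}_p(\hat\varphi)\le\|p-\hat q\|_1\le A\big(\mathrm{opt}(p)+\eta\big)+\varepsilon .$$

*The algorithm does not need to know $\mathrm{opt}(p)$ or $\eta$.*

*Proof.* We use Algorithm 3. Steps 1 to 3 take polynomial time, so $\mathcal L$ has polynomial size.

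Step 4 is a dynamic programme. For $C\in\mathcal L$, values $c\le c'$ in $\mathcal Z$, and $e\le s$, compute the least cost of a subtree rooted at $C$ with at most $e$ leaves and non-increasing values in $[c,c']$. Process the cells by increasing size. Either $C$ is a leaf, and we try every value, or we try every choice of:

- a label of at most $k$ free attributes whose children all lie in $\mathcal L$;
- an order of these children;
- values of $\mathcal Z$ that separate consecutive children;
- an allocation of the $e$ leaves to the children.

There are at most $D$ children, so the number of choices is polynomial. All numbers involved are rationals of polynomial length.

For the error, let $f$ be given by Proposition 9. Then

$$\mathrm{cost}(\hat f)\le\mathrm{cost}(f)\le\|f-q\|_1+\Delta^*.$$

Item 2 of Proposition 2 holds for every cell, and in particular for the leaves of $\hat f$. Summing over these leaves gives

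$$\|\hat f-q\|_1\le(4D+1)\big(\mathrm{cost}(\hat f)+\Delta^*\big)=O(\varepsilon+\Delta+\Delta^*).$$

Normalisation at most doubles the error, since $\|\hat q-\hat f\|_1=\big|1-\|\hat f\|_1\big|\le\|\hat f-q\|_1$. By Proposition 4 and the triangle inequality, $\|p-\hat q\|_1=O(\mathrm{opt}(p)+\eta+\varepsilon)$ with probability at least $1-\delta$. Running the algorithm with $\varepsilon$ reduced by a constant factor proves the theorem. ∎

### 6.3 A matching lower bound

The construction follows Birgé's idea of placing independent perturbations at every scale. Here each perturbation also hides the identity of an attribute.

**Theorem 11.** *Let there be $n\ge32$ binary attributes, and let $2^{-n/4}\le\varepsilon\le1/128$ and $0<\delta\le1/8$. Suppose that a possibly randomised learner, given $m$ independent draws from any distribution $p$ that is non-increasing along a tree of $\mathrm{LPT}^1$, returns with probability at least $1-\delta$ a linear order $\succ$ with $\mathrm{loss}_p(\succ)\le\varepsilon$. Then, for an absolute constant $c>0$,*

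$$m\ge c\Big(\frac{n\ln n}{\varepsilon^3}+\frac{\ln(1/\delta)}{\varepsilon^2}\Big).$$

*The same bound holds for a learner that returns any distribution within $\ell_1$ distance $\varepsilon$ of $p$.*

*Proof.* The last statement follows from the first, by sorting the alternatives by their estimated probabilities.

*The distributions.* Let $b=\lfloor n/4\rfloor$, and let $M$ be the largest power of two with $M\le1/(128\varepsilon)$. Set aside attributes $X_1,\dots,X_b$, and $\log_2M\le n/4$ further attributes that encode an address $v\in\{0,\dots,M-1\}$. At least $n/2$ attributes remain.

For $1\le i\le b$, let $C_{i,v}$ be the cell with $X_1=\dots=X_{i-1}=0$, $X_i=1$ and address $v$. It has $2^{n-i}/M$ elements. For each such cell, draw a hidden attribute $Z_{i,v}$ independently and uniformly among the remaining ones. Put $\Gamma=3b/2+2$, so that $3n/8\le\Gamma\le2b$, and define

$$p(o)=\frac{2^{i-n}}{\Gamma}\Big(1+\frac{v+o[Z_{i,v}]}{M}\Big)\qquad\text{for }o\in C_{i,v}.$$

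Where $X_1=\dots=X_b=0$, put $p(o)=2^{b+1-n}/\Gamma$.

This is a distribution, and it is non-increasing along the following tree of $\mathrm{LPT}^1$. The tree reads $X_1,\dots,X_b$, preferring $0$, until it meets a $1$. It then reads the address from its most significant bit, and then $Z_{i,v}$, preferring $1$ each time. Its branches are completed arbitrarily.

*A good order reveals most hidden attributes.* Let $C=C_{i,v}$, let $U$ be the better half of $C$ for the returned order, and write $C^Z=C\cap\{Z=1\}$. Distinct remaining attributes satisfy $|C^Z\setminus C^{Z'}|=|C|/4$. So at most one of them has $|C^Z\setminus U|<|C|/8$. Take it as a guess for $Z_{i,v}$, and guess arbitrarily if there is none.

If the guess is wrong, pair the elements of $U\setminus C^{Z_{i,v}}$ with those of $C^{Z_{i,v}}\setminus U$. This gives at least $|C|/8$ disjoint misordered pairs, each with probability gap $2^{i-n}/(M\Gamma)$. By item 1 of Proposition 1, the loss is at least the number of wrong guesses divided by $8M^2\Gamma$.

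*Information.* Condition on all the other hidden attributes. Let $\bar p$ be $p$ with its values on $C$ replaced by their average. It does not depend on $Z_{i,v}$, and

$$\mathrm{KL}(p\,\|\,\bar p)\le\sum_{o\in C}\frac{(p(o)-\bar p(o))^2}{\bar p(o)}\le\frac1{4M^3\Gamma}.$$

If $m\le M^3\Gamma\ln(n/2)$, the mutual information between $Z_{i,v}$ and the sample is thus at most $\frac14\ln(n/2)$. By Fano's inequality and $n\ge32$, each guess is wrong with probability at least $1/2$. So with probability at least $1/3$, at least a quarter of the $bM$ guesses are wrong. In that case

$$\mathrm{loss}_p(\succ)\ge\frac{bM}{32M^2\Gamma}\ge\frac1{64M}>\varepsilon .$$

This contradicts $\delta\le1/8$. Hence $m>M^3\Gamma\ln(n/2)$, which is at least a constant times $n\ln n/\varepsilon^3$.

*Confidence.* Consider the two distributions $p_\pm(o)=2^{-n}\big(1\pm8\varepsilon(-1)^{o[X_1]}\big)$, and pair the alternatives that differ only in $X_1$. Any order misorders at least half of these pairs for one of the two distributions, and then has loss at least $4\varepsilon$ for it. So the learner distinguishes $p_+$ from $p_-$ with error probability at most $\delta$ on each.

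The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) gives $2\delta\ge\frac12\exp(-m\,\mathrm{KL}(p_+\|p_-))$. Since $\mathrm{KL}(p_+\|p_-)=O(\varepsilon^2)$, the size $m$ is at least a constant times $\ln(1/\delta)/\varepsilon^2$. ∎

## 7 Conclusion

For bounded labels and domains, a sales history of optimal size suffices to compute, in polynomial time, a small LP-tree that explains the whole distribution of choices. Its error is within a constant factor of that of the best tree of any size, plus $\varepsilon$. Corrupting a fraction $\eta$ of the history adds only $O(\eta)$ to the error, independently of the number of attributes.

The constant $A$ and the degree of the running time grow with $k$ and $d$, and we have not tried to make them small. The algorithm is not practical as it stands. Two natural questions are the best constant factor achievable in polynomial time, and whether the time can also be polynomial in $d$. Our algorithm does not minimise the empirical mean rank, so it neither uses nor settles the hardness conjecture of Fargier et al. (2022) for that problem.
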